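\documentclass[oneside,english]{autart}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\usepackage{babel}

\begin{document}
\begin{frontmatter}

\title{A Short Proof of Containment for Connected, Non-Stalling Fractional-Order Social Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Opinions respond both to peers and to past experience. Kan, Klotz, Pasiliao and Dixon modeled a social group by fractional-order dynamics with state-dependent weights, and stated that followers who remain connected to stationary leaders converge to the leaders' convex hull. This paper gives a short proof of that theorem, together with the nondegeneracy condition that it needs. Let the order lie in $(0,1]$, and let the directed graph switch measurably, with every follower linked to a leader at all times. Then the followers converge to the hull if and only if none of them stalls outside it, that is, approaches an outside point along times at which two of its social bonds both approach the breaking threshold. In particular, they converge if the total weight of each follower stays bounded away from zero. The proof consists of one averaging identity and one extremal argument, and uses no Lyapunov function. Examples show that the statement is false without the condition, and that initial connectivity need not persist.
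\end{abstract}
\end{frontmatter}

\section{Introduction}

A few individuals with firm views can steer a much larger group, even when most of its members hear from them only indirectly. Containment control gives this observation a precise form: the leaders hold their states, each follower reacts to its neighbors, and the question is whether all followers approach the convex hull of the leaders' states.

For integer-order agents the question is well understood. Fixed and switching directed networks are treated in \cite{CaoRenEgerstedt}. In \cite{Shi}, the weights may depend on the state, provided that they are bounded below and the switching has a dwell time. In \cite{Proskurnikov}, containment is derived from differential inequalities. Memory can be included by using fractional-order dynamics. Linear fractional-order coordination is studied in \cite{CaoLiRenChen,CaoRen}, and containment on a fixed directed graph with delays is obtained in \cite{Liu} by frequency-domain methods. More recently, convergence was studied in \cite{Jiang} for a leaderless, discrete-time fractional opinion model. However, these results do not cover continuous-time fractional dynamics whose weights depend on the state and can tend to zero.

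Such a model was introduced by Kan, Klotz, Pasiliao and Dixon \cite{Kan}.\footnote{All comments on \cite{Kan} refer to the arXiv version of February 2014.} Their main theorem, the last of three, asserts containment for orders $\alpha\in(0,1)$ when the followers are linked to the leaders by directed paths. Their argument first treats $\alpha=1$, using LaSalle's principle and a consensus theorem from \cite{Moreau}. It then applies a converse Lyapunov theorem, and finally the fractional Lyapunov theorem of \cite{LiChenPodlubny}. The last step uses, along fractional-order trajectories, a decay inequality that the converse theorem supplies only along integer-order ones.

In this paper, containment is proved directly, for all $\alpha\in(0,1]$ at once, in any dimension and with no dwell time. One correction is unavoidable, because the theorem is false as printed. All weights of a follower vanish when two of its bonds reach the threshold together, and a follower can stall in this way outside the hull although no edge is ever lost (Section \ref{sec:examples}). The proof in \cite{Kan} excludes this tacitly, when it divides by a follower's total weight at the limiting configuration. Theorem \ref{thm:main} shows that, in a network that stays connected, stalling outside the hull is the only obstruction. It therefore covers every connected trajectory for which the original assertion is true.

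The proof compares the state $q$ with the Euler step $q+Tu$, where $u$ is the input. Up to a vanishing term, the state is an average of its past Euler steps, and each Euler step is an average of neighboring states. An outermost limit point can survive both averages only at a leader or at a stall. The ingredients have earlier sources. The Euler step appears in \cite{Kan} as an approximation for $\alpha=1$, and its exact use is the uniformization device of Markov chain theory. Upper limits are passed through a Mittag-Leffler kernel in the proof of \cite[Theorem 5]{Cong}, and Lemma \ref{lem:average} plays the role of the fluctuation lemma of \cite{Hirsch}. Examining an edge that leaves a set of extremal agents is standard in consensus theory (cf. \cite{Moreau}). The contribution here is the combination of these ideas, which replaces all four stability theorems above, and the identification of the exact hypothesis.

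\section{Preliminaries}

Fix $\alpha\in(0,1]$, and write $(f*w)(t)=\int_0^t f(t-\tau)w(\tau)\,d\tau$. The fractional integral is $I^\alpha w=g*w$, where $g(t)=t^{\alpha-1}/\Gamma(\alpha)$ has Laplace transform $s^{-\alpha}$. The Mittag-Leffler function is $E_\alpha(z)=\sum_{j\ge0}z^j/\Gamma(j\alpha+1)$. One classical fact about it is needed \cite{Pollard,Pillai}: for each $T>0$,
\[
R(t)=1-E_\alpha(-t^\alpha/T)
\]
is the distribution function of a positive probability density $r$ on $(0,\infty)$, whose Laplace transform is $1/(1+Ts^\alpha)$. For $\alpha=1$, $r$ is an exponential density.

\begin{lem}\label{lem:average}
Let $x=\psi+I^\alpha w$ on $[0,\infty)$, where $\psi$ and $w$ are real-valued, $\psi$ is continuous, and $w$ is bounded and measurable. Then, for every $T>0$,
\begin{equation}\label{eq:average}
x-\psi=r*(x+Tw-\psi).
\end{equation}
If $x$ is bounded and $\psi$ has a finite limit at infinity, then
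\begin{equation}\label{eq:limsup}
\limsup_{t\to\infty}x(t)\le\limsup_{t\to\infty}\,\bigl(x(t)+Tw(t)\bigr).
\end{equation}
\end{lem}
\begin{pf}
The identity $g=r*g+Tr$ holds because both sides have Laplace transform $s^{-\alpha}$. Convolving it with $w$ gives (\ref{eq:average}). Since $r$ is a probability density, Fatou's lemma gives $\limsup(r*f)\le\limsup f$ for bounded measurable $f$. Apply this to (\ref{eq:average}) and add $\lim\psi$ to both sides. \qed
\end{pf}

The next lemma is the farthest-point argument behind Straszewicz's theorem (cf. \cite[Theorem 18.6]{Rockafellar}). For $d=1$ it amounts to taking $z=\max\Omega$ or $z=\min\Omega$.

\begin{lem}\label{lem:exposed}
Let $\Omega,\mathcal{C}\subset\mathbb{R}^d$ be compact, with $\mathcal{C}$ convex and $\Omega\not\subset\mathcal{C}$. Then there are a point $z\in\Omega\setminus\mathcal{C}$ and an affine function $h$ such that $h(z)=0$ and $h<0$ on $\Omega\setminus\{z\}$.
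\end{lem}
\begin{pf}
A hyperplane strictly separates $\mathcal{C}$ from some point of $\Omega$, so a large ball tangent to this hyperplane contains $\mathcal{C}$ and misses that point. Let $c$ be its center, and let $z$ be a point of $\Omega$ farthest from $c$. Then $z\notin\mathcal{C}$. Put $h(y)=\langle z-c,y-z\rangle$. For $y\in\Omega$, the inequality $\|y-c\|^2\le\|z-c\|^2$ reads $2h(y)\le-\|y-z\|^2$. \qed
\end{pf}

\section{Problem Formulation}

\subsection{Individual Social Behavior}

The model is that of \cite{Kan}. The individuals $\mathcal{V}=\{1,\ldots,n\}$ are divided into followers $\mathcal{V}_F$ and leaders $\mathcal{V}_L$, and have states $q_i(t)\in\mathbb{R}^d$. A leader has a constant state and input $u_i=0$. A follower obeys ${}_0D_t^\alpha q_i=u_i$, which is understood in the integral form
\begin{equation}\label{eq:dynamics}
q_i=\psi_i+I^\alpha u_i .
\end{equation}
The Caputo derivative corresponds to $\psi_i\equiv q_i(0)$. To accommodate the history-dependent initializations mentioned in \cite{Kan}, the free response $\psi_i$ may be any continuous function with a finite limit at infinity. The results apply to any solution on $[0,\infty)$, and uniqueness is not required.

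\subsection{Social Interaction}

The social difference of two individuals is $S_{ij}=\|q_i-q_j\|^2$, and influence is possible only up to a threshold $\delta>0$. At time $t$, follower $i$ listens to a set of neighbors
\[
\mathcal{N}_i(t)\subset\{j\in\mathcal{V}: S_{ij}(t)\le\delta\},
\]
which depends measurably on $t$. These sets define a directed graph $\mathcal{G}(t)$. This includes both a prescribed directed graph whose edges break beyond the threshold and the proximity rule $\mathcal{N}_i=\{j:S_{ij}\le\delta\}$. A follower is \emph{linked to a leader} if a leader can be reached from it by passing repeatedly from an individual to one of its neighbors.

\textbf{Assumption 1:} For every $t\ge0$, each follower is linked to a leader in $\mathcal{G}(t)$.

This is the connectivity hypothesis of the convergence theorems in \cite{Kan}. The path and the leader may change with time.

\subsection{Objectives}

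Let $\mathcal{C}$ be the convex hull of the leaders' states. The objective is to establish \emph{containment}, meaning that $\mathrm{dist}(q_i(t),\mathcal{C})\to0$ as $t\to\infty$ for every $i\in\mathcal{V}_F$.

\section{Distributed Influence Design}

The influence law of \cite{Kan} is $u_i=-K_i\nabla_{q_i}\varphi_i$ with $\varphi_i=\gamma_i/(\gamma_i^k+\beta_i)^{1/k}$, where $K_i,k>0$ and
\[
\gamma_i=\frac12\sum_{j\in\mathcal{N}_i}S_{ij},\qquad
\beta_i=\frac12\prod_{j\in\mathcal{N}_i}(\delta-S_{ij}).
\]
With $\bar b_{ij}=\prod_{l\in\mathcal{N}_i\setminus\{j\}}(\delta-S_{il})$, differentiation gives
\begin{align}
u_i&=K_i\sum_{j\in\mathcal{N}_i}m_{ij}(q_j-q_i),\label{eq:input}\\
m_{ij}&=\frac{k\beta_i+\bar b_{ij}\gamma_i}{k(\gamma_i^k+\beta_i)^{1+1/k}}.\label{eq:weights}
\end{align}
The denominator never vanishes, since $\gamma_i=0$ forces $\beta_i>0$. For each of the finitely many neighbor sets, $m_{ij}$ is therefore a continuous nonnegative function of the variables $S_{il}\in[0,\delta]$, $l\in\mathcal{N}_i$. Hence the weights and the inputs are bounded.

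Fix $T>0$ so small that $TK_i\sum_{j\in\mathcal{N}_i}m_{ij}\le\frac12$ always holds. By (\ref{eq:input}), the Euler step is then a convex combination:
\begin{equation}\label{eq:euler}
q_i+Tu_i=\sum_{j\in\mathcal{V}}p_{ij}q_j,\qquad p_{ii}\ge\frac12 .
\end{equation}
Here $p_{ij}=TK_im_{ij}$ for $j\in\mathcal{N}_i\setminus\{i\}$, $p_{ij}=0$ for all other $j\ne i$, and $\sum_jp_{ij}=1$. For a leader, $p_{ii}=1$.

If $S_{ij}=S_{il}=\delta$ for two distinct neighbors $j$ and $l$, then every weight of follower $i$ in (\ref{eq:weights}) is zero. The following definition describes this event in the limit.

\begin{defn}\label{def:stall}
A point $z\in\mathbb{R}^d$ is a \emph{stall point} of a solution if there are a follower $i$, individuals $j\ne l$, and times $t_\nu\to\infty$ such that $j,l\in\mathcal{N}_i(t_\nu)$ and
\[
q_i(t_\nu)\to z,\qquad S_{ij}(t_\nu)\to\delta,\qquad S_{il}(t_\nu)\to\delta .
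\]
\end{defn}

\section{Convergence Analysis}

The analysis has two parts. The first gives a bound that preserves the social bonds of a sufficiently cohesive group. The second proves the containment theorem, and does not rely on the first.

\subsection{Maintenance of Social Influence}

The first theorem of \cite{Kan} asserts that (\ref{eq:input}) preserves connectivity from any connected initial graph. Example 1 below shows that this can fail, so Assumption 1 is a genuine hypothesis. The following does hold.

\begin{thm}\label{thm:hull}
Let $\psi_i\equiv q_i(0)$ for all $i$. Then all states remain in the convex hull of the initial states. In particular, neither $\max_i\mathrm{dist}(q_i,\mathcal{C})$ nor $\max_{i,j}S_{ij}$ ever exceeds its initial value.
\end{thm}
\begin{pf}
Let $h$ be an affine function that is nonpositive at all initial states. Fix $t_1>0$, and let $M$ be the maximum of $0$ and of all $h(q_j(t))$ with $j\in\mathcal{V}$ and $t\le t_1$. By (\ref{eq:average}) and (\ref{eq:euler}), on $[0,t_1]$,
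\[
h(q_i)=(1-R)\,h(q_i(0))+r*\sum_jp_{ij}h(q_j)\le R(t_1)M .
\]
Thus $M\le R(t_1)M$, and $R(t_1)<1$ gives $M=0$. The states therefore stay in every closed half-space that contains them all initially. The last assertion follows by convexity. \qed
\end{pf}

\subsection{Convergence to the Convex Hull}

\begin{thm}\label{thm:main}
Let $\alpha\in(0,1]$, and consider a solution of (\ref{eq:dynamics})--(\ref{eq:weights}) that satisfies Assumption 1. All followers converge to $\mathcal{C}$ if and only if the solution has no stall point outside $\mathcal{C}$.
\end{thm}
\begin{pf}
By Assumption 1, every follower stays within distance $n\sqrt\delta$ of a leader, so the states are bounded. Let $\Omega\subset\mathbb{R}^d$ be the compact set of all limit points of the individual states as $t\to\infty$. Containment is equivalent to $\Omega\subset\mathcal{C}$. Stall points belong to $\Omega$, which proves necessity.

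Conversely, suppose that $\Omega\not\subset\mathcal{C}$, and take $z\in\Omega\setminus\mathcal{C}$ and $h$ from Lemma \ref{lem:exposed}. It suffices to show that $z$ is a stall point.

Let $J$ be a largest set of individuals whose states tend to $z$ along a common sequence of times tending to infinity. It is nonempty, and it contains no leader because $z\notin\mathcal{C}$. Since $h$ is affine, (\ref{eq:limsup}) applies to $x=\sum_{i\in J}h(q_i)$, and with (\ref{eq:euler}) it gives
\[
0\le\limsup_{t\to\infty}\sum_{i\in J}h(q_i)
\le\limsup_{t\to\infty}\sum_{i\in J}\sum_{j\in\mathcal{V}}p_{ij}h(q_j).
\]
Choose times $t_\nu\to\infty$ that realize the last upper limit, and along which the graph is constant and all states converge. The weights then converge too. Marking limits by an asterisk, we have $\sum_{i\in J}\sum_jp_{ij}^*h(q_j^*)\ge0$. No term is positive, because $q_j^*\in\Omega$. Hence every term is zero, that is,
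\begin{equation}\label{eq:key}
i\in J\ \text{ and }\ p_{ij}^*>0\quad\Longrightarrow\quad q_j^*=z .
\end{equation}
Since $p_{ii}^*\ge\frac12$, it follows that $q_i^*=z$ for all $i\in J$. By the maximality of $J$, $q_j^*\ne z$ for all $j\notin J$.

By Assumption 1, some $i\in J$ has a neighbor outside $J$, so $\gamma_i^*>0$. Let $j$ be a neighbor of $i$ for which $S_{ij}^*$ is largest. Then $q_j^*\ne z$, so $m_{ij}^*=0$ by (\ref{eq:key}), and $\bar b_{ij}^*=0$ by (\ref{eq:weights}). This means that $S_{il}^*=\delta$ for some neighbor $l\ne j$. By the choice of $j$, also $S_{ij}^*=\delta$. Thus $z$ is a stall point. \qed
\end{pf}

\begin{cor}\label{cor:cases}
Under Assumption 1, containment holds if each follower $i$ satisfies at least one of the following:
\begin{enumerate}
\item[(a)] $\liminf_{t\to\infty}\sum_{j\in\mathcal{N}_i}m_{ij}>0$;
\item[(b)] for some $\varepsilon>0$ and all large $t$, at most one neighbor $j$ has $S_{ij}(t)>\delta-\varepsilon$.
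\end{enumerate}
\end{cor}
\begin{pf}
Along the times in Definition \ref{def:stall}, two social differences of follower $i$ tend to $\delta$ and all of its weights tend to zero. This contradicts both (a) and (b). \qed
\end{pf}

Condition (a) is the positivity in the limit that is taken for granted in \cite{Kan}. Condition (b) holds when the bonds keep a margin from the threshold, and it is automatic for a follower with a single neighbor.

The hypotheses can also be guaranteed from the initial data. Suppose that $\psi_i\equiv q_i(0)$, that $S_{ij}(0)<\delta$ for all pairs, that each follower is linked to a leader in $\mathcal{G}(0)$, and that edges are lost only by exceeding the threshold. Then Theorem \ref{thm:hull} yields both Assumption 1 and (b), so containment follows.

\section{Examples}\label{sec:examples}

Three examples show why the hypotheses are needed. They play no part in the proofs above. In each of them $d=\delta=k=1$, $\psi_i\equiv q_i(0)$, and all leaders are at the origin, so $\mathcal{C}=\{0\}$. Examples 1 and 3 use a prescribed directed graph, while Example 2 is also valid under the proximity rule.

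By (\ref{eq:weights}), a follower with a single neighbor has $m_{ij}=2$. If that neighbor is a leader and $K_i=\frac12$, then $q_i(t)=q_i(0)E_\alpha(-t^\alpha)$, which tends monotonically to zero.

\textbf{Example 1 (a bond can break).} Let $\alpha\in(0,1]$. Follower 2 listens only to a leader, with $K_2=\frac12$ and $q_2(0)=\frac34$. Follower 1 listens only to follower 2, and $q_1(0)=\frac32$. Both bonds start strictly below the threshold. Choose $t_1$ with $q_2(t_1)<\frac14$. Since $|u_1|\le2K_1$,
\[
q_1(t_1)\ge\frac32-\frac{2K_1t_1^\alpha}{\Gamma(1+\alpha)}>\frac54
\]
for small $K_1$. Then $S_{12}(t_1)>1$, and follower 1 is isolated at time $t_1$.

\textbf{Example 2 (a stall at rest).} Let $\alpha\in(0,1]$. A follower at $1$ listens to two leaders. Both of its weights are zero, so the constant state is a solution. Assumption 1 holds and containment fails.

\textbf{Example 3 (a stall with all weights positive).} For every $\alpha\in(0,1)$, containment can fail on a fixed graph even if $S_{ij}(t)<\delta$ on every edge at every time. Put $\kappa=\alpha(1-\alpha)$, so that $\kappa<\alpha$ and $\alpha+\kappa<1$. Let $\omega(t)=(1+t)^{-\kappa}$, and choose an integer $N$ with $N\kappa\ge\alpha+\kappa$.

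Let $N+1$ followers with gain $\frac12$ start at $\frac14$ and listen only to a leader. Their common state $y$ is positive and decreasing, and $\Gamma(1+\alpha)\le1$, so $\frac14=y+I^\alpha y\ge(1+t^\alpha)y$. Hence $0<y\le\omega/4$.

One more follower, with gain $K$, state $x$ and $x(0)=1$, listens to exactly these $N+1$ followers. Let $\sigma=1-(x-y)$. For $\sigma\in[0,1]$, each of its bonds has $\delta-S_{ij}=\sigma(2-\sigma)$. By (\ref{eq:input}) and (\ref{eq:weights}), its input is $-KF(\sigma)$, where $F$ is smooth on $[0,1]$ and independent of $K$, $F(0)=F(1)=0$, and $0\le F(\sigma)\le A\sigma^N$ for some $A>0$. Extended by zero, $F$ is globally Lipschitz. The follower's equation becomes
\begin{equation}\label{eq:slack}
\sigma=y+KI^\alpha F(\sigma),
\end{equation}
which has a global continuous solution by Picard iteration. Clearly $\sigma\ge y>0$.

Next, $\omega^N\le\min\{1,t^{-\alpha-\kappa}\}$, and
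\[
I^\alpha1=\frac{t^\alpha}{\Gamma(1+\alpha)},\qquad
I^\alpha t^{-\alpha-\kappa}=\frac{\Gamma(1-\alpha-\kappa)}{\Gamma(1-\kappa)}\,t^{-\kappa}.
\]
Using the first formula for $t\le1$ and the second for $t\ge1$ gives $I^\alpha\omega^N\le B\omega$ for some $B>0$. Take $K\le1/(2AB)$. Initially $\sigma<\omega$. At a first time with $\sigma=\omega$, (\ref{eq:slack}) would give $\sigma\le\omega/4+KAB\omega<\omega$, which is impossible.

Thus $0<\sigma<\omega\le1$ for all $t$. The extension of $F$ is never used, every bond stays strictly below the threshold, and Assumption 1 holds. Nevertheless, $x=1+y-\sigma\to1\notin\mathcal{C}$.

\section{Conclusion}

For the fractional-order social network of \cite{Kan} with $\alpha\in(0,1]$, followers that remain linked to stationary leaders converge to the leaders' convex hull exactly when there is no stall point outside it. The fractional order enters the proof only through the fact that the Mittag-Leffler kernel is a probability density. Two questions are left open: whether stalling on a fixed graph is confined to a null set of initial states, and how the influence law should be modified so that it preserves every bond of a general directed graph.

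\end{document}
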